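\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[A short proof for chemotaxis-guided random walkers]{Chemotaxis-guided random walkers: \\ a short existence and uniqueness proof \\ for data continuous at the starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A system of random walkers coupled to reaction--diffusion equations, proposed by Geltner and J\"ungel for the guidance of growth cones, is considered. The coefficients are bounded and Lipschitz continuous, and the source profile is integrable and Lipschitz continuous. The existence of a unique strong solution is derived from a single pathwise contraction for finitely many functions of time. The initial concentrations are square integrable and continuous at the starting points of the walkers. The last condition is not listed in the original theorem. It is necessary for solutions that are continuous up to the initial time, and a one-dimensional example shows that uniqueness can fail without it. For arbitrary square-integrable concentrations and starting points that have densities and are independent of the noise, the same contraction yields a strong solution, which is unique in a restricted class.
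\end{abstract}

\maketitle

\section{Introduction}

A growing neurite is steered by its tip, the growth cone, which senses chemical signals and also releases them. Building on \cite{SeBe00}, Geltner and J\"ungel \cite{GeJu25} describe the positions $X_1,\ldots,X_m$ of the tips and the concentrations $c=(c_1,\ldots,c_n)$ of the signals by
\begin{align}
  & \dd X_j(t) = \sum_{k=1}^n b_{jk}\big(c(X_j,t),t\big)\na c_k(X_j,t)\dd t
  + \sigma_j\dd W_j(t), \label{1.X} \\
  & \pa_t c_i - D_i\Delta c_i + \lambda_i c_i
  = \sum_{j=1}^m a_{ij}\big(c(X_j,t),t\big)\eta(x-X_j(t))
  \quad\mbox{in }\R^d,\ t>0, \label{1.c} \\
  & X_j(0)=X_j^0, \quad c_i(0)=c_i^0, \qquad
  j=1,\ldots,m,\ i=1,\ldots,n. \label{1.ic}
\end{align}
Here, $W_j$ are Brownian motions in $\R^d$. The emission rates $a_{ij}$ and the weights $b_{jk}$ are bounded and Lipschitz continuous, and the source profile $\eta$ is integrable and Lipschitz continuous.

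The main theorem of \cite{GeJu25} asserts that for $c^0\in L^2(\R^d;\R^n)$, this system has a unique solution, strong as a stochastic process and classical as a solution to \eqref{1.c}. The proof nests two existence arguments. First, \eqref{1.c} is solved for frozen paths by a contraction in a space of functions of $(x,t)$ and by continuation in time. Then $c$ and $\na c$ are shown to be Lipschitz continuous in the paths, with the help of Gronwall's lemma. Finally, an existence theorem for path-dependent stochastic differential equations is invoked.

The hypothesis on $c^0$ needs a correction. The contribution of $c^0$ to the Duhamel formula is missing from the estimates in \cite[Lemmas 5 and 6]{GeJu25}. This is harmless if $c^0$ has bounded first and second derivatives, but not for general $L^2$ data. There are two ways to read the word ``classical''. If $c$ is required to be continuous up to $t=0$, then $c^0$ has to be continuous. In this reading, we prove the theorem for all data for which it can hold. If $c^0$ is only attained in $L^2$, then the theorem is false as printed, since uniqueness may fail (Proposition \ref{prop.non}). In this reading, we prove it under one additional assumption, namely that $c^0$ is continuous at the starting points $X_j^0$.

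Several related systems have been analyzed. Budhiraja and Fan \cite[Prop.~2.2]{BuFa17} treat one signal with constant $a_{ij}$, $b_{jk}$ and $\eta$, $c^0\in C_b^2$. Wieczorek \cite{Wie21} includes branching, again for $C_b^2$ data; he solves the particle system for each fixed noise path, as we do. Deterministic second-order models are solved by contraction arguments in \cite{DMMNV15} and, for H\"older continuous data, in \cite{MePa18}. Our tools are classical as well. Exponentially weighted norms go back to Bielecki \cite{Bie56} and are used in \cite{Wie21} for a mean-field model. The observation that a Lipschitz constant may blow up like a small multiple of $1/t$ is due to Nagumo \cite{Nag26}; see also \cite{KrKr56}. The barrier in our counterexample is adapted from Galeati and Gerencs\'er \cite[Sec.~1.3]{GaGe22}.

Our contribution is a proof in which the unknowns are the drift velocities and the emission rates of the walkers. It consists of one lemma on the heat kernel and one contraction on the whole interval $[0,T]$. It needs no separate solution of the nonlinear equation \eqref{1.c}, no Gronwall or continuation argument, and no theory of stochastic differential equations. The proof is given in Section \ref{sec.ex} for $c^0$ continuous at the starting points. Section \ref{sec.data}, which is not needed for this proof, discusses what happens without that assumption.

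\section{Existence and uniqueness of solutions}\label{sec.ex}

We call $(X,c)$ a {\em solution} if, almost surely, $X=(X_1,\ldots,X_m)$ is continuous on $[0,T]$,
\begin{align}\label{2.class}
  c_i\in C^{2,1}(\R^d\times(0,T])\cap C^0([0,T];L^2(\R^d)),
\end{align}
equation \eqref{1.X} holds in integrated form, \eqref{1.c} holds pointwise, and \eqref{1.ic} is satisfied. A solution is {\em strong} if it is adapted to the completed filtration generated by $X^0$ and $W$.

\begin{theorem}[Existence and uniqueness]\label{thm.ex}
Assume that
\begin{itemize}
\item[\rm (A1)] $D_i$, $\lambda_i$, $T>0$ and $\sigma_j\ge 0$;
\item[\rm (A2)] $X_j^0$ are random variables in $\R^d$ and $c_i^0\in L^2(\R^d)$;
\item[\rm (A3)] $a_{ij}$, $b_{jk}:\R^n\times[0,T]\to\R$ are bounded and Lipschitz continuous;
\item[\rm (A4)] $\eta\in C^{0,1}(\R^d)\cap L^1(\R^d)$;
\item[\rm (A5)] almost surely, $c^0$ is continuous at the points $X_1^0,\ldots,X_m^0$.
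\end{itemize}
Then \eqref{1.X}--\eqref{1.ic} has a strong solution, and any two solutions coincide almost surely. If $c^0$ is continuous on $\R^d$, then $c$ is continuous on $\R^d\times[0,T]$.
\end{theorem}

Assumptions (A1)--(A4) are those of \cite[Theorem 1]{GeJu25}, except that we admit $\sigma_j=0$ and do not require the $X_j^0$ to be independent, identically distributed, or square integrable.

The proof rests on the following idea. If the drift velocities $p_j(t)/\sqrt{t}$ and the emission rates $f_{ij}(t)$ are prescribed, then $X$ and $c$ are given by explicit integrals. From $X$ and $c$, we read off new velocities and rates. This defines a map on functions $z=(p,f)$ of time alone, and the map is a contraction. The factor $1/\sqrt{t}$ accounts for the growth of $\na c$ as $t\to 0$.

We first recall some facts on the linear equation. Constants $C>0$ depend only on $d$, $m$, $n$, $T$, $\eta$, $c^0$, and the coefficients. By scaling, the heat kernels $\Phi_i(x,t)=(4\pi D_it)^{-d/2}e^{-|x|^2/(4D_it)-\lambda_it}$ satisfy
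\begin{align}\label{2.G}
  t^{\ell/2}|\na^\ell\Phi_i(x,t)|\le CG(x,t)\quad\mbox{for }\ell=0,1,2,
  \quad\mbox{where }G(x,t)=t^{-d/2}e^{-|x|/\sqrt{t}}.
\end{align}
With convolutions in $x$, we set
\begin{align*}
  K_i=\Phi_i*\eta, \quad h_i=\Phi_i*c_i^0, \quad
  H=\sqrt{t}\,|\na h|+t|\na^2h|.
\end{align*}

\begin{lemma}\label{lem.heat}
It holds that $|K_i|+|\na K_i|+\sqrt{t}\,|\na^2K_i|\le C$ and $H\le Ct^{-d/4}$. If $c^0$ is continuous at $x_0$, then $H(x,t)\to 0$ and $h(x,t)\to c^0(x_0)$ as $(x,t)\to(x_0,0)$.
\end{lemma}

\begin{proof}
An integrable Lipschitz function is bounded, so $\eta$, $\na\eta\in L^\infty$. The two bounds follow from \eqref{2.G}, $\|G(t)\|_{L^1}=C$, and $\|G(t)\|_{L^2}=Ct^{-d/4}$, where we put one derivative of $K_i$ on $\eta$. Since $\Phi_i$ has integral $e^{-\lambda_it}$ and its spatial derivatives have integral zero,
\begin{align*}
  H(x,t)+|h_i(x,t)-e^{-\lambda_it}c_i^0(x_0)|
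  \le C\int_{\R^d}G(y,t)|c^0(x-y)-c^0(x_0)|\dd y.
\end{align*}
If $|x-x_0|<r$, the integral over $|y|<r$ is at most $C\sup_{|y|<2r}|c^0(x_0+y)-c^0(x_0)|$, which is small for small $r$. The remaining integral vanishes as $t\to 0$, uniformly in $x$, since $G(t)\to 0$ in $L^1\cap L^2$ on $\{|y|\ge r\}$.
\end{proof}

Let $X$ be continuous on $[0,T]$, and let $f_{ij}$ be continuous on $(0,T]$ with $|f_{ij}|\le A:=\max_{i,j}\sup|a_{ij}|$. Then the Duhamel formula
\begin{align}\label{2.c}
  c_i(x,t)=h_i(x,t)+\sum_{j=1}^m\int_0^t f_{ij}(s)K_i(x-X_j(s),t-s)\dd s
\end{align}
gives the solution in the class \eqref{2.class} to
\begin{align*}
  \pa_tc_i-D_i\Delta c_i+\lambda_ic_i=\sum_{j=1}^mf_{ij}(t)\eta(x-X_j(t)),
  \quad c_i(0)=c_i^0.
\end{align*}
Indeed, $K_i(0)=\eta$, $\pa_tK_i=D_i\Delta K_i-\lambda_iK_i$, and the bounds for $K_i$ in Lemma \ref{lem.heat} are integrable in time, so we may differentiate under the integral. Continuity in $L^2$ follows from $c_i^0$, $\eta\in L^2$, and uniqueness in $C^0([0,T];L^2)$ follows by Fourier transformation. Lemma \ref{lem.heat} also shows that, uniformly in $X$ and $f$,
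\begin{align}\label{2.bound}
  |c-h|\le Ct, \qquad \sqrt{t}\,|\na c|+t|\na^2c|\le H+C\sqrt{t}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.ex}]
Fix a sample point for which the paths $w_j(t)=X_j^0+\sigma_jW_j(t)$ are continuous and $c^0$ is continuous at all $X_j^0$. Given a bounded continuous function $z=(p,f):(0,T]\to\R^{dm}\times[-A,A]^{nm}$, define $X$ by
\begin{align}\label{2.X}
  X_j(t)=w_j(t)+\int_0^t\frac{p_j(s)}{\sqrt{s}}\dd s,
\end{align}
define $c$ by \eqref{2.c}, and let $F(z)=(p^*,f^*)$, where
\begin{align}\label{2.F}
  p_j^*(t)=\sum_{k=1}^nb_{jk}\big(c(X_j(t),t),t\big)\sqrt{t}\,\na c_k(X_j(t),t),
  \quad f_{ij}^*(t)=a_{ij}\big(c(X_j(t),t),t\big).
\end{align}
If $F(z)=z$, then $(X,c)$ solves \eqref{1.X}--\eqref{1.ic}.

{\em Step 1: An invariant set.} For $0<\tau\le T$, let $Z_\tau$ be the set of all such $z$ with $|p|\le 1$ on $(0,\tau]$. It is complete in the supremum norm on $(0,T]$. For $z\in Z_\tau$, the point $X_j(t)$ lies in the convex set
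\begin{align*}
  B_j(t)=\{x:|x-w_j(t)|\le 2\sqrt{t}\}\ \mbox{ if }t\le\tau, \qquad
  B_j(t)=\R^d\ \mbox{ if }t>\tau.
\end{align*}
These sets shrink to $X_j^0$ as $t\to 0$. Hence, by Lemma \ref{lem.heat},
\begin{align}\label{2.eps}
  \eps(t):=\sqrt{t}+\max_j\sup_{x\in B_j(t)}H(x,t)\to 0\quad\mbox{as }t\to 0,
\end{align}
and $\eps$ is bounded on $(0,T]$. By \eqref{2.bound}, we have $|p^*(t)|\le C\eps(t)$. As $\eps(t)$ does not depend on $\tau$ for $t\le\tau$, the map $F$ sends $Z_\tau$ into itself for every sufficiently small $\tau$. We fix such a $\tau$.

{\em Step 2: Contraction.} Let $z$, $\bar z\in Z_\tau$ and $I(t)=\int_0^t|z-\bar z|(s)s^{-1/2}\dd s$. Then $|X-\bar X|\le I(t)$ on $[0,t]$. We subtract the formulas \eqref{2.c} and use the bounds for $K_i$ to find, for all $x$,
\begin{align*}
  |c-\bar c|(x,t)+|\na c-\na\bar c|(x,t)
  \le C\int_0^t\bigg(|f-\bar f|(s)+\frac{|X-\bar X|(s)}{\sqrt{t-s}}\bigg)\dd s
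  \le CI(t).
\end{align*}
By \eqref{2.bound}, both $c(\cdot,t)$ and $\sqrt{t}\,\na c(\cdot,t)$ are Lipschitz continuous on $B_j(t)$ with constant $C\eps(t)/\sqrt{t}$. Since $\eps(t)/\sqrt{t}\ge 1$, it follows that
\begin{align*}
  \big|c(X_j(t),t)-\bar c(\bar X_j(t),t)\big|
  +\sqrt{t}\,\big|\na c(X_j(t),t)-\na\bar c(\bar X_j(t),t)\big|
  \le C\frac{\eps(t)}{\sqrt{t}}I(t).
\end{align*}
The factor $\sqrt{t}\,\na c_k$ in \eqref{2.F} is bounded by $C\sup\eps$. Thus, (A3) gives, with $L=C(1+\sup\eps)$,
\begin{align*}
  |F(z)-F(\bar z)|(t)\le L\frac{\eps(t)}{\sqrt{t}}I(t).
\end{align*}
For $\mu>0$, we use the equivalent norm $\|z\|=\sup_{0<t\le T}e^{-\mu\sqrt{t}}|z(t)|$. Then $I(t)\le(2/\mu)(e^{\mu\sqrt{t}}-1)\|z-\bar z\|$, and therefore
\begin{align*}
  \|F(z)-F(\bar z)\|\le 2L\sup_{0<t\le T}
  \bigg(\eps(t)\min\bigg\{1,\frac{1}{\mu\sqrt{t}}\bigg\}\bigg)\|z-\bar z\|.
\end{align*}
The supremum is at most $\sup_{t\le 1/\mu}\eps(t)+\mu^{-1/2}\sup\eps$, which tends to zero as $\mu\to\infty$. So $F$ is a contraction for large $\mu$. It has a unique fixed point in $Z_\tau$, and we obtain a solution on $[0,T]$.

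{\em Step 3: Adaptedness and uniqueness.} The fixed point is the limit of the iterates $F^k(0)$, whose definition involves neither $\tau$ nor $\mu$. They are adapted by induction, since \eqref{2.c}, \eqref{2.X}, and \eqref{2.F} only contain integrals over $(0,t)$ and compositions with continuous functions. Hence, the solution is strong.

Given any solution $(X,c)$, define $z=(p,f)$ by the right-hand sides of \eqref{2.F}. Then \eqref{2.c} and \eqref{2.X} hold. Because of $X_j(t)\to X_j^0$, estimate \eqref{2.bound} and Lemma \ref{lem.heat} yield $p(t)\to 0$ as $t\to 0$. Thus, $z$ is a fixed point of $F$ in $Z_\tau$ for every small $\tau$. Two solutions belong to a common $Z_\tau$ and coincide by Step 2. Finally, the continuity of $c$ at $t=0$ for continuous $c^0$ follows from $|c-h|\le Ct$ and Lemma \ref{lem.heat}.
\end{proof}

\section{Discussion of the initial data}\label{sec.data}

We show first that Assumption (A5) cannot be dropped. A walker that starts on an unbounded peak of a repellent can leave it to either side, faster than the noise acts. The following data satisfy all hypotheses of \cite[Theorem 1]{GeJu25}.

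\begin{proposition}[Nonuniqueness]\label{prop.non}
Let $d=m=n=1$, $\sigma_1=D_1=\lambda_1=1$, $a_{11}=0$, $b_{11}=-1$, let $\eta$ satisfy {\rm (A4)}, and let
\begin{align*}
  X^0=0, \quad c^0(x)=\max\{|x|^{-1/3}-1,0\}\in L^2(\R).
\end{align*}
Then, for any $T>0$, system \eqref{1.X}--\eqref{1.ic} has two strong solutions $(X^\pm,c)$ such that, almost surely, $X^-(t)<0<X^+(t)$ for all sufficiently small $t>0$.
\end{proposition}

\begin{proof}
Here $c=h$, and the system reduces to $\dd X=g(X,t)\dd t+\dd W$ with $g=-\pa_xh$. Lemma \ref{lem.heat} gives $|g|\le Ct^{-3/4}$ and $|\pa_xg|\le Ct^{-5/4}$. From $c^0=\frac13\int_0^1y^{-4/3}1_{(-y,y)}\dd y$, we obtain
\begin{align*}
  g(x,t)=\frac13\int_0^1y^{-4/3}\big(\Phi_1(x-y,t)-\Phi_1(x+y,t)\big)\dd y.
\end{align*}
The bracket equals $(1-e^{-xy/t})\Phi_1(x-y,t)$, which is positive for $x>0$. Keeping only $x\le y\le x+\sqrt{t}$, we find a constant $\kappa>0$ such that
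\begin{align}\label{3.low}
  g(x,t)\ge\frac{1-e^{-1}}{3}(2x)^{-4/3}\int_0^{\sqrt{t}}\Phi_1(y,t)\dd y
  \ge\kappa x^{-4/3}\quad\mbox{for }\sqrt{t}\le x\le\frac12.
\end{align}

For $k\in\N$, Theorem \ref{thm.ex} provides a strong solution $X^{(k)}$ starting at $1/k$. Two of these paths cannot meet. Otherwise, by the bound for $\pa_xg$, they would agree on $(0,T]$ and hence at $t=0$. Thus, $X^{(k)}\ge W-Ct^{1/4}$ decreases to an adapted process $X^+$. By dominated convergence, $X^+(t)=\int_0^tg(X^+(s),s)\dd s+W(t)$, so $X^+$ is a strong solution starting at zero.

Let $\gamma=4/9$, so that $\gamma<1/2$ and $4\gamma/3>1-\gamma$. Almost surely, there is $t_0\in(0,T]$ such that
\begin{align*}
  |W(t)|\le t^\gamma, \quad 3t^\gamma\le\frac12, \quad
  \kappa(3t^\gamma)^{-4/3}>2\gamma t^{\gamma-1}\quad\mbox{for }0<t\le t_0.
\end{align*}
The function $\varphi(t)=X^{(k)}(t)-W(t)-2t^\gamma$ is differentiable for $t>0$, and $\varphi(0)>0$. At a first zero $t\le t_0$, we would have $\varphi'(t)\le 0$ and $t^\gamma\le X^{(k)}(t)\le 3t^\gamma$. But then \eqref{3.low} gives $\varphi'(t)=g(X^{(k)}(t),t)-2\gamma t^{\gamma-1}>0$. Hence, $\varphi>0$ on $[0,t_0]$ for every $k$, and $X^+(t)\ge t^\gamma$ on this interval. Since $g$ is odd in $x$, the starting points $-1/k$ lead in the same way to a strong solution with $X^-(t)\le-t^\gamma$ on $[0,t_0]$.
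\end{proof}

If the starting points have densities, the contraction of Section \ref{sec.ex} works for every $c^0\in L^2$. In this case, we prove uniqueness only under a condition on the gradient that the walkers sense at small times.

\begin{proposition}[General $L^2$ data]\label{prop.ae}
Let {\rm (A1)--(A4)} hold, and let each $X_j^0$ have a Lebesgue density and be independent of $W_j$. Then \eqref{1.X}--\eqref{1.ic} has a strong solution such that, almost surely,
\begin{align}\label{3.class}
  \sqrt{t}\,\na c(X_j(t),t)\to 0\quad\mbox{as }t\to 0,\ j=1,\ldots,m.
\end{align}
Any two solutions satisfying \eqref{3.class} coincide almost surely.
\end{proposition}

\begin{proof}
The existence and uniqueness proof uses (A5) in two places: for \eqref{2.eps} and for the limit $p(t)\to 0$ in Step 3. The latter now follows from \eqref{3.class}. Moreover, \eqref{2.bound} and \eqref{2.eps} imply \eqref{3.class} for the constructed solution. So it suffices to prove that \eqref{2.eps} holds almost surely. We use a square function estimate of Littlewood--Paley type; compare \cite[Chap.~IV]{Ste70}. Fix $j$ and set, for $s>0$,
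\begin{align*}
  M_s(x)&=\sup\big\{H(x+\sigma_jW_j(t)+y,t):2s\le t\le 4s,\ |y|\le 2\sqrt{t}\big\}, \\
  R_s&=4+\sigma_js^{-1/2}\sup_{t\le 4s}|W_j(t)|.
\end{align*}
For $2s\le t\le 4s$, the identity $\na h_i(t)=\Phi_i(t-s)*\na h_i(s)$, estimate \eqref{2.G}, and the Cauchy--Schwarz inequality give $H(\cdot,t)^2\le Cs\,G(4s)*|\na h(s)|^2$. Consequently,
\begin{align*}
  M_s^2\le Cs\,\widetilde G_s*|\na h(s)|^2, \quad\mbox{where }
  \widetilde G_s(x)=\sup_{|y|\le R_s\sqrt{s}}G(x+y,4s).
\end{align*}
We have $\|\widetilde G_s\|_{L^1}\le CR_s^d$, and $\E R_s^d$ is finite and, by Brownian scaling, independent of $s$. We sum over $s=2^{-k}$, $k\in\N$, and apply Plancherel's theorem:
\begin{align*}
  \E\int_{\R^d}\sum_sM_s(x)^2\dd x
  &\le C\sum_ss\|\na h(s)\|_{L^2}^2 \\
  &\le C\sum_{i=1}^n\int_{\R^d}\bigg(\sum_ss|\xi|^2e^{-2D_is|\xi|^2}\bigg)
  |\widehat{c_i^0}(\xi)|^2\dd\xi<\infty,
\end{align*}
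since the dyadic sum in brackets is bounded uniformly in $\xi$. Thus, $M_{2^{-k}}(x)\to 0$ as $k\to\infty$ for almost every pair $(x,W_j)$ with respect to the product of the Lebesgue and Wiener measures. The law of $(X_j^0,W_j)$ is absolutely continuous with respect to this product. Hence, $M_{2^{-k}}(X_j^0)\to 0$ almost surely for every $j$, which is \eqref{2.eps}.
\end{proof}

\end{document}
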